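# AA-diagnosability of stochastic labeled $\mathfrak{D_p}$-automata with weights in an ordered group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Raisch characterized diagnosability of weighted automata over progressive dioids, and obtained an algorithm for weights that are rational vectors. We show that their problem is undecidable over a fixed progressive dioid. We then prove that, for stochastic automata with noisy sensors, a single algorithm works over all progressive dioids whose nonzero elements embed in an ordered group. It needs only a test for equality of weights.

More precisely, we study accurate approximate diagnosability (AA-diagnosability) in its non-uniform form. Probabilities are rational, and an observable transition is reachable from every state. A memoryless sensor reports on the weight accumulated between consecutive observable events, and different laws of that weight give different laws of the report. Weights may be negative and need not commute, and unobservable cycles are allowed. If any two weights can produce a common report, for example because reports are sometimes lost, then AA-diagnosability is Turing equivalent to the word problem of the weights. It is then in $\mathsf{PSPACE}$ for orderable groups of rational matrices and in $\mathsf{BPP}$ for rational vectors. With an exact sensor, it is Turing equivalent to computing concurrent compositions. Without the group, or without the order, the problem can be undecidable even though equality is decidable.

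## 1 Introduction

### 1.1 Background

A discrete-event system is diagnosable if its outputs eventually reveal each fault [15]. Zhang and Raisch [19] extended this notion to automata whose transitions carry weights in a *progressive dioid*, so that elapsed time, displacement and similar quantities become part of the output. Their axioms do not require multiplication to commute. This is useful: for a robot with inertia, accelerating and then coasting differs from coasting and then accelerating.

The characterization in [19] is stated for every progressive dioid, but it becomes an algorithm only for rational numbers and vectors. We ask whether the axioms themselves support an algorithm. For the notion of [19] they do not. For the standard stochastic notion, with a noisy sensor, they do, provided that the weights embed in an ordered group and can be tested for equality.

### 1.2 Literature review

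*Weighted discrete-event systems.* Diagnosability over $\mathbb Q^k$ is $\mathsf{coNP}$-complete [19]. The underlying tool, the concurrent composition, comes from Zhang's work on detectability [18]. Constructing it requires deciding whether two families of paths contain paths of equal weight.

*Stochastic finite-state automata.* AA-diagnosability originates with Thorsley and Teneketzis [16]. Bertrand, Haddad and Lefaucheux [1] separated a uniform version, which is undecidable, from a non-uniform version, which is decidable in polynomial time. We use the latter. Its verification rests on the criterion of Chen and Kiefer [4] for singularity of labeled Markov chains. These results concern finitely many outputs with rational probabilities.

*Equivalence of weighted automata.* Harju and Karhumäki [9] used division rings to decide multiplicity equivalence over *conservative* monoids embeddable in ordered groups, and so solved the equivalence problem for deterministic multitape automata. Conservativeness provides a length function that bounds a shortest counterexample. It excludes weights that cancel, such as opposite displacements. Kiefer, Murawski, Ouaknine, Wachter and Worrell [12] decided equivalence of probabilistic automata with costs in $\mathbb Z^k$ in randomized polynomial time, using commutativity.

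*Group algebras.* Our two deep inputs are the existence theorem for division rings of Jaikin-Zapirain and López-Álvarez [11] and Gräter's refinement [8] of Hughes' uniqueness theorem [10]. Löh and Uschold [13] computed von Neumann dimensions from the word problem and a bound on a determinant. Such a bound holds for sofic groups [6]. Our general algorithm needs no determinant bound. For groups with torsion, Grabowski [7] proved a related undecidability result.

### 1.3 Contribution of the paper

All stochastic results assume rational probabilities, Assumption 1 below, and a faithful sensor in the sense of Definition 3.1.

1. Suppose that the weights embed in an ordered group. With a noisy sensor, AA-diagnosability does not depend on the sensor and is Turing equivalent to the word problem. With the exact sensor, it is Turing equivalent to computing concurrent compositions (Theorem 5.2). The algorithms do not query the order.
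2. The main tool is the *relation space* of an automaton. There are infinitely many outputs, whose probabilities are infinite sums. Under the same embedding hypothesis, the linear relations among these probabilities have a rational basis, computable from the word problem (Theorem 4.2). This also decides equivalence of stochastic automata without conservativeness or commutativity (Corollary 5.3).
3. With a noisy sensor, the problem is in $\mathsf{PSPACE}$ for orderable groups of rational matrices and in $\mathsf{BPP}$ for $\mathbb Q^k$ (Theorems 5.4 and 5.5).
4. Diagnosability in the sense of [19] is undecidable over a fixed progressive dioid. AA-diagnosability can become undecidable, despite a decidable word problem, if the noise, the group or the order is removed (Theorem 5.6).

Section 2 collects preliminaries, and Section 3 defines the property. Section 4 computes relation spaces. Section 5 contains the verification results. One algebraic lemma is proved in Appendix A.

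## 2 Preliminaries

### 2.1 Notation

For a countable monoid $M$, let $\ell^1(M)$ be the real algebra of absolutely summable series $z=\sum_g z[g]\,g$ under convolution. A monoid homomorphism extends to a continuous homomorphism of these algebras. We put $\|z\|_1=\sum|z[g]|$ and $\|z\|_2^2=\sum z[g]^2$. For matrices of equal size, $\langle c,Z\rangle=\sum_{p,q}c_{pq}Z_{pq}$. Mutual singularity of measures is written $\perp$.

### 2.2 Dioids

A *dioid* $(T,\oplus,\otimes,\mathbf 0,\mathbf 1)$ is a semiring with idempotent addition, ordered by $g\preceq h\iff g\oplus h=h$. We usually omit $\otimes$. An element $t$ is *eventually dominant* if, for every $g\ne\mathbf 0$, each of $t^mg\succ\mathbf 1$, $gt^m\succ\mathbf 1$ and $t^m\succ g$ holds for some $m\geq1$. A dioid $\mathfrak{D_p}$ is *progressive* [19] if its order is total, it has an eventually dominant element, and its nonzero elements form a cancellative monoid.

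An *ordered group* has a total order invariant under multiplication on both sides. A group is *orderable* if it admits such an order.

**Definition 2.1.** A progressive dioid is *embeddable* if its monoid of nonzero elements embeds in an orderable group.

Every commutative progressive dioid is embeddable, through its group of fractions. This includes all the progressive dioids exhibited in [19]. Every progressive dioid whose nonzero elements are invertible is embeddable too.

**Example 1.** Describe a manoeuvre by its duration $t$, its change of velocity $v$, and its displacement $s$ when started from rest. Manoeuvres compose by
$$(t,v,s)(t',v',s')=(t+t',\ v+v',\ s+s'+vt').$$
With rational entries and the lexicographic order, this is a noncommutative ordered group. Adjoining a least element $\mathbf 0$ and taking $\oplus=\max$ gives an embeddable progressive dioid.

From now on, $X$ is a finite set of nonzero elements and $M$ is the monoid that it generates. Weights are given as words over $X$, except in Section 5.3. For an embeddable dioid, we fix a countable ordered group $G\supseteq M$.

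**Problem 1 (word problem).** Decide whether two words over $X$ have the same product.

**Problem 2 (intersection problem).** Given two finite automata over $X$, decide whether they accept words with the same product.

Problem 2 amounts to deciding whether a given observable transition is present in a concurrent composition as defined in [19].

### 2.3 Division rings of group algebras

Let $\Gamma$ be a group with a left-invariant total order. Its convex subgroups form a chain. A *jump* is a pair $C'\subsetneq C$ of consecutive members. The order is *Conradian* if, for every jump, $C'$ is normal in $C$ and $C/C'$ is archimedean, hence torsion-free abelian. The order of an ordered group is Conradian. A group has a Conradian order exactly when it is *locally indicable*, meaning that every nontrivial finitely generated subgroup maps onto $\mathbb Z$ [8, Section 2].

Let $F$ be a field, and let $K$ be a division ring that contains the group algebra $F\Gamma$ and is generated by it. Write $K_C$ for the division subring generated by $FC$. We call $K$ *free* for a Conradian order if, for every jump $C'\subsetneq C$, elements of $C$ in distinct cosets of $C'$ are linearly independent over $K_{C'}$. Left and right independence agree here, because $C$ normalizes $K_{C'}$.

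**Lemma 2.2** (Gräter [8, Theorem 8.1]). *Any two such division rings that are free for a Conradian order are isomorphic by an isomorphism fixing $F\Gamma$.*

For countable $\Gamma$, we have inclusions of algebras
$$\ell^1(\Gamma)\subseteq\mathcal N(\Gamma)\subseteq\mathcal U(\Gamma).$$
Here $\mathcal N(\Gamma)$ is the group von Neumann algebra, and $\mathcal U(\Gamma)$ is its Ore ring of fractions [14, Chapter 8]. Elements of $\mathcal N(\Gamma)$ are determined by their Fourier coefficients. For a subgroup $C$, we have $\mathcal U(C)\subseteq\mathcal U(\Gamma)$, and elements of $\mathcal N(C)$ have coefficients supported in $C$.

**Lemma 2.3** (Jaikin-Zapirain and López-Álvarez [11, Corollary 6.3]). *If $\Gamma$ is countable and locally indicable, and $F$ is a subfield of $\mathbb C$, then $\mathcal U(\Gamma)$ has a division subring $D_F(\Gamma)$ generated by $F\Gamma$.*

**Lemma 2.4.** *Elements $t_i\in\Gamma$ with distinct cosets $Ct_i$ are left linearly independent over $\mathcal U(C)$. In particular, $D_F(\Gamma)$ is free for every Conradian order.*

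*Proof.* Suppose that $\sum x_it_i=0$ with $x_i\in\mathcal U(C)$. After left multiplication by a common denominator, all $x_i$ lie in $\mathcal N(C)$. The summands then have disjoint Fourier supports, so each is zero. ∎

### 2.4 Stochastic labeled $\mathfrak{D_p}$-automata

A *stochastic labeled $\mathfrak{D_p}$-automaton* $\mathcal A$ has a finite state set $Q$, an initial state $q_0$, and finitely many transitions. Each transition has a weight in $M$ and a positive rational probability. The probabilities leaving each state sum to one. A transition is either unobservable or has a label in a finite alphabet $\Sigma$. Some transitions are *faulty*.

**Assumption 1.** From every state, some observable transition is reachable.

This permits unobservable cycles of arbitrary weight. A *segment* consists of zero or more unobservable transitions followed by one observable transition. Almost every run splits into infinitely many segments. Let $a_i$, $g_i$ and $\xi_i$ be the label, the weight and the last state of the $i$th segment, with $\xi_0=q_0$. The observer in [19] sees the pairs $(a_i,g_1\cdots g_i)$. By cancellativity, these carry the same information as the pairs $(a_i,g_i)$.

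After doubling the states, we may assume that the state records whether a fault has occurred. Let $Q_f$ be the set of states recording a fault. Let $Q_s$ be the set of *safe* states: those outside $Q_f$ from which no faulty transition is reachable. Put $n=|Q|$.

## 3 The definition of AA-diagnosability

**Definition 3.1.** A *sensor* consists of a countable set $Y$ and probability distributions $\kappa(\cdot\mid g)$ on $Y$, for $g\in M$. It is

- *faithful* if $z\mapsto\sum_g z[g]\,\kappa(\cdot\mid g)$ is injective on $\ell^1(M)$;
- *noisy* if for all $g,h\in M$ there is $y$ with $\kappa(y\mid g)\kappa(y\mid h)>0$.

The *exact sensor* has $Y=M$ and $\kappa(g\mid g)=1$.

Faithfulness says that different laws of the weight give different laws of the report. The exact sensor is faithful. A sensor that loses its report with probability $\eta\in(0,1)$, and is otherwise exact, is faithful and noisy. The same holds if a lost report is replaced by an outlier drawn from a fixed distribution.

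The $i$th observation is $o_i=(a_i,y_i)$. Given the run, the reports $y_i$ are independent with laws $\kappa(\cdot\mid g_i)$. Thus errors affect the weights of individual segments, as with a stopwatch or an odometer reset at each observable event.

Let $F_i=\{\xi_i\in Q_f\}$ and $F_\infty=\bigcup_iF_i$. Put $\pi_i=\Pr(F_i\mid o_1,\dots,o_i)$.

**Definition 3.2** (cf. [1]). The automaton is *AA-diagnosable* if
$$\Pr\big(F_\infty\cap\{\pi_i<1-\varepsilon\}\big)\longrightarrow0\quad\text{for every }\varepsilon>0.$$

In this case, raise an alarm when $\pi_i$ first reaches $1-\varepsilon$. The alarm is raised on almost every faulty run, and the probability of a false alarm is at most $\varepsilon$.

Write $o=o_1o_2\cdots$, and define $P^f(B)=\Pr(o\in B,\ F_\infty)$ and $P^s(B)=\Pr(o\in B,\ \text{not }F_\infty)$.

**Lemma 3.3.** *The automaton is AA-diagnosable if and only if $P^f\perp P^s$.*

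*Proof.* We have $\Pr(F_\infty\setminus F_i)\to0$. By martingale convergence, $\pi_i$ therefore tends in $L^1$ to $\pi=\Pr(F_\infty\mid o)$. So AA-diagnosability means that $\pi=1$ almost surely on $F_\infty$, that is, $\mathbb E[\pi(1-\pi)]=0$. The densities of $P^f$ and $P^s$ with respect to the law of $o$ are $\pi$ and $1-\pi$. ∎

A *source* is a fault-free automaton all of whose segments end in its initial state. It emits independent pairs $(a,g)$ with a common law.

**Lemma 3.4.** *From two sources with laws $\nu_1,\nu_2$, one can construct an automaton that, for every faithful sensor, is AA-diagnosable if and only if $\nu_1\ne\nu_2$.*

*Proof.* Add an initial state with two unobservable transitions of weight $\mathbf 1$ and probability $1/2$. One is faulty and enters the first source, and the other enters the second source. If $\nu_1=\nu_2$, then $P^f=P^s\neq0$. Otherwise, by faithfulness, the two laws of a single observation differ. The law of large numbers then gives $P^f\perp P^s$. ∎

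**Example 2.** Let one source take a geometric number of silent steps of weight $x$, then a geometric number of weight $y$, and then emit a label. Let the other reverse the two phases. With continuation probability $1/2$, the laws of the weights are $(2-x)^{-1}(2-y)^{-1}$ and $(2-y)^{-1}(2-x)^{-1}$. The resulting automaton is AA-diagnosable exactly when $xy\ne yx$. This holds for coasting and accelerating in Example 1.

## 4 The notion of relation space

Define an $n\times n$ matrix $U$ over $\mathbb QM$ by letting $U_{pq}$ be the sum of probability times weight over the unobservable transitions from $p$ to $q$. Define $O_a$ in the same way from the transitions labeled $a$.

Let $b$ be a common denominator of all probabilities. By Assumption 1, from any state,
$$\Pr(\text{the next segment has more than }j\text{ transitions})\le(1-b^{-n})^{\lfloor j/n\rfloor}.\tag{1}$$
Hence $\sum_jU^j$ converges over $\ell^1(M)$ and inverts $I-U$. Put
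$$Z_a=(I-U)^{-1}O_a.$$
The $(p,q)$ entry of the real matrix $Z_a[g]$ is the probability that a segment from $p$ has label $a$, has weight $g$, and ends in $q$.

**Definition 4.1.** The *relation space* of the label $a$ is
$$\operatorname{Rel}_a=\{c\in\mathbb R^{n\times n}:\langle c,Z_a\rangle=0\text{ in }\ell^1(M)\}.$$
Its orthogonal complement is $V_a=\operatorname{span}\{Z_a[g]:g\in M\}$.

**Theorem 4.2.** *Over an embeddable progressive dioid, $\operatorname{Rel}_a$ has a rational basis. One algorithm, independent of the dioid, computes such a basis using an oracle for the word problem of $M$.*

Already for $M=\mathbb Z^2$, entries of $Z_a[g]$ can be elliptic integrals. Numerical approximation can refute a proposed relation but cannot confirm it. We will confirm relations by formal proofs about division rings.

**Lemma 4.3.** *Let $\theta$ be a homomorphism from $M$ to a countable locally indicable group $\Gamma$. Then $\theta Z_a$ is the only solution over $\mathcal U(\Gamma)$ of $(I-\theta U)Z=\theta O_a$, and its entries lie in $D_{\mathbb Q}(\Gamma)$.*

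*Proof.* The matrix $I-\theta U$ is invertible over $\ell^1(\Gamma)\subseteq\mathcal U(\Gamma)$, which gives the first claim. In particular, it has zero kernel over the division ring $D_{\mathbb Q}(\Gamma)$. Being square, it is invertible over that ring. ∎

**Lemma 4.4.** *Over an embeddable progressive dioid, $\operatorname{Rel}_a$ has a rational basis.*

*Proof.* Let $\sigma$ be a field automorphism of $\mathbb C$. The map $\sum c_gg\mapsto\sum\sigma(c_g)g$ is a second embedding of $\mathbb CG$ into $D_{\mathbb C}(G)$. Each subgroup algebra has the same image under both embeddings, so both are free by Lemma 2.4. By Lemma 2.2, $\sigma$ extends to an automorphism of $D_{\mathbb C}(G)$ fixing $G$. This automorphism fixes $D_{\mathbb Q}(G)$ pointwise, and hence fixes $Z_a$ by Lemma 4.3.

The space $\{c\in\mathbb C^{n\times n}:\langle c,Z_a\rangle=0\}$ is therefore invariant under every $\sigma$. Its reduced row echelon basis is unique, so every $\sigma$ fixes the entries of this basis. These entries are consequently rational, and the same basis spans $\operatorname{Rel}_a$ over $\mathbb R$. ∎

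Freeness refers to convex subgroups, which the oracle does not provide. We therefore write axioms saying only that *some* suitable chain exists, and show that all their models give the same answer.

Take the first-order language of rings with a unary predicate $\Gamma$ and a binary predicate written $x\in E_h$. Subscripts range over $\Gamma\setminus\{1\}$. Define
$$N_h=\Gamma\cap E_h,\qquad H_h=\{g\in\Gamma:\ g\in E_k\text{ whenever }h\in E_k\}.$$
Let $\mathsf T$ be the following recursive set of axioms.

- **(T1)** The structure is a division ring $K$ of characteristic zero, and $\Gamma$ is a subgroup of $K^\times$.
- **(T2)** The sets $E_h$ are division subrings and form a chain under inclusion. Moreover, $E_h$ is the largest member of this chain that does not contain $h$.
- **(T3)** $N_h$ is normal in $H_h$, and $H_h/N_h$ is torsion-free abelian.
- **(T4)** Any finitely many elements of $H_h$ in distinct cosets of $N_h$ are left linearly independent over $E_h$.

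Characteristic zero, torsion-freeness and (T4) are axiom schemes.

**Lemma 4.5.**

1. *For every countable ordered group $G$, there is a model of $\mathsf T$ with $K=D_{\mathbb Q}(G)$ and $\Gamma=G$.*
2. *In every countable model of $\mathsf T$, the group $\Gamma$ is locally indicable, and there is a ring embedding $D_{\mathbb Q}(\Gamma)\to K$ fixing $\Gamma$.*

The proof is in Appendix A.

Extend $\mathsf T$ to $\mathsf T_M$ by adding a constant for each $x\in X$, the axioms $x\in\Gamma$, and all equalities between words over $X$ that hold in $M$. For a rational matrix $c$, let $\Phi_c$ be the first-order sentence
$$\exists Z\in K^{n\times n}:\quad(I-U)Z=O_a\ \wedge\ \langle c,Z\rangle=0.$$

**Lemma 4.6.** *Over an embeddable progressive dioid, a rational matrix $c$ lies in $\operatorname{Rel}_a$ if and only if $\Phi_c$ is provable from $\mathsf T_M$.*

*Proof.* If $\Phi_c$ is provable, it holds in the model of Lemma 4.5(1). By Lemma 4.3, its witness is $Z_a$. So $c\in\operatorname{Rel}_a$.

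Conversely, let $c\in\operatorname{Rel}_a$, and take a countable model of $\mathsf T_M$. Its constants define a homomorphism $\theta:M\to\Gamma$, and $\Gamma$ is locally indicable by Lemma 4.5(2). We have
$$\langle c,\theta Z_a\rangle=\theta\langle c,Z_a\rangle=0.$$
By Lemma 4.3, $\theta Z_a$ witnesses $\Phi_c$ in $D_{\mathbb Q}(\Gamma)$. Lemma 4.5(2) carries this witness into $K$. Thus $\Phi_c$ holds in every countable model of $\mathsf T_M$. It is provable by the Löwenheim–Skolem and completeness theorems. ∎

*Proof of Theorem 4.2.* Run two processes in parallel.

The first enumerates proofs from $\mathsf T_M$, using the oracle to list the axioms. It maintains the span $S$ of the rational matrices $c$ for which $\Phi_c$ has been proved. By Lemmas 4.4 and 4.6, $S\subseteq\operatorname{Rel}_a$ at all times, and eventually equality holds.

The second approximates the matrices $Z_a[g]$, for more and more $g\in M$, with increasing precision. It lists the segments of length at most $j$, compares their weights with $g$ using the oracle, and bounds the error by (1). It maintains the largest number $s$ of these matrices whose linear independence has been certified by a nonzero minor. Then $s\le\dim V_a$ at all times, and eventually equality holds.

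Stop when $\dim S+s=n^2$. This eventually happens, and it forces $S=\operatorname{Rel}_a$. ∎

## 5 A criterion for AA-diagnosability and its algorithmic consequences

### 5.1 A necessary and sufficient condition

Let $W$ be the smallest subspace of $\mathbb R^Q$ that contains the all-ones column $\mathbf e$ and is invariant under every matrix in every $V_a$.

Let $R$ be the set of pairs $(p,q)$ for which some finite observation sequence has positive probability of occurring with last state $p$, and also with last state $q$. It is the set reachable from $(q_0,q_0)$ in the following graph. There is an edge $(p,q)\to(p',q')$ when two equally labeled segments, from $p$ to $p'$ and from $q$ to $q'$, can produce a common report.

For a noisy sensor the weights impose no condition on this graph, so $R$ is computable in polynomial time. For the exact sensor the two weights must be equal, so $R$ is computable from the intersection problem.

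The next theorem adapts the criterion of [4]. Its proof uses the merging argument of Blackwell and Dubins [2].

**Theorem 5.1.** *For a faithful sensor, $\mathcal A$ is not AA-diagnosable if and only if there are $p\in Q_f$ and nonnegative row vectors $\beta,\gamma\in\mathbb R^Q$ such that*
$$\beta_p\ge1,\qquad\operatorname{supp}\gamma\subseteq\{q\in Q_s:(p,q)\in R\},\qquad(\beta-\gamma)W=0.\tag{2}$$

*Proof.* Let $P_q$ be the law of the observations from state $q$, and put $P_\beta=\sum_q\beta_qP_q$. We first show that
$$P_\beta=P_\gamma\iff(\beta-\gamma)W=0.\tag{3}$$
Put $L_{(a,y)}=\sum_g\kappa(y\mid g)Z_a[g]$. A matrix $c$ is orthogonal to all $L_{(a,y)}$, $y\in Y$, exactly when the sensor maps $\langle c,Z_a\rangle$ to zero. By faithfulness, this means $c\in\operatorname{Rel}_a$. So these matrices span $V_a$. The cylinder of $o_1\cdots o_i$ has $P_\beta$-measure $\beta L_{o_1}\cdots L_{o_i}\mathbf e$, and (3) follows.

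"If": We have $P_p\le P_\beta=P_\gamma$. So $P_p$ is not singular to $P_q$ for some $q\in\operatorname{supp}\gamma$. Let the observation sequence $w$ witness $(p,q)\in R$. Then $P^f$ dominates a positive multiple of $P_p$ prefixed by $w$, and $P^s$ dominates a positive multiple of $P_q$ prefixed by $w$. Hence $P^f\not\perp P^s$, and Lemma 3.3 applies.

"Only if": Put $S_m=\{\xi_m\in Q_s\}$. As $Q$ is finite, almost every fault-free run enters $Q_s$. The measures
$$\varphi_m=\Pr(o\in\cdot\,,F_m),\qquad\psi_m=\Pr(o\in\cdot\,,S_m)$$
therefore increase to $P^f$ and $P^s$. Since $P^f\not\perp P^s$, we can fix $m$ with $\varphi_m\not\perp\psi_m$. Put
$$\lambda=\varphi_m+\psi_m,\qquad f=d\varphi_m/d\lambda,\qquad f_i=\mathbb E_\lambda[f\mid o_1,\dots,o_i].$$

Consider a prefix $w$ of length $i\ge m$ on which $0<f_i<1$. Let $\beta_w$ be the law of $\xi_i$ given $w$ and $F_m$, and let $\gamma_w$ be its law given $w$ and $S_m$. Then
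$$\operatorname{supp}\beta_w\times\operatorname{supp}\gamma_w\subseteq R\cap(Q_f\times Q_s).\tag{4}$$
By the Markov property, the continuation of $w$ has conditional law $P_{\beta_w}$ under $\varphi_m$ and $P_{\gamma_w}$ under $\psi_m$. Their densities with respect to $\lambda(\cdot\mid w)$ are $f/f_i$ and $(1-f)/(1-f_i)$. In total variation norm, therefore,
$$\|P_{\beta_w}-P_{\gamma_w}\|=\frac{\mathbb E_\lambda[\,|f-f_i|\mid w\,]}{f_i(1-f_i)}.$$

We have $f_i\to f$ almost everywhere and in $L^1(\lambda)$. So the numerator tends to zero almost everywhere along a subsequence. The set $\{0<f<1\}$ has positive measure. Choose an observation sequence in this set for which both convergences hold. Along a further subsequence of its prefixes, $\beta_w\to\beta$ and $\gamma_w\to\gamma$. Then $P_\beta=P_\gamma$, and the supports of $\beta,\gamma$ satisfy (4). Choose $p\in\operatorname{supp}\beta$ and divide both vectors by $\beta_p$. By (3), this gives (2). ∎

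**Remark 1.** Given $R$ and rational bases of the spaces $\operatorname{Rel}_a$, condition (2) is decidable in polynomial time. As in [17], one finds a basis of $W$ by applying products of fewer than $n$ basis matrices of the spaces $V_a$ to $\mathbf e$. For each $p$, condition (2) is then a linear program.

### 5.2 Decidability over embeddable progressive dioids

**Theorem 5.2.** *Let $M$ be a finitely generated monoid of nonzero elements of an embeddable progressive dioid. Consider stochastic labeled automata with weights in $M$ that satisfy Assumption 1.*

1. *AA-diagnosability is the same property for all faithful noisy sensors, and it is Turing equivalent to the word problem of $M$.*
2. *AA-diagnosability with the exact sensor is Turing equivalent to the intersection problem of $M$.*

*In each case, one oracle algorithm decides AA-diagnosability for all such $M$.*

*Proof.* (1) For a noisy sensor, neither $R$ nor $W$ depends on the sensor. Theorems 4.2 and 5.1 and Remark 1 give the algorithm. Conversely, given words $u,v$, apply Lemma 3.4 to sources that always emit $(a,u)$ and $(a,v)$.

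(2) The intersection oracle solves the word problem and computes $R$, so the same algorithm applies.

Conversely, take two trim automata over $X$, with nonempty sets of products $S_1,S_2\subseteq M$. Treat their letters as the weights of unobservable transitions. Add an initial state that enters either automaton unobservably, with weight $\mathbf 1$. From each accepting state of automaton $i$, add a transition with label $a$ and weight $\mathbf 1$ to a new state $p_i$. From $p_1$, add an unobservable faulty transition of weight $\mathbf 1$ to a new state $p_1'$. Give $p_1'$ and $p_2$ self-loops with label $a'$ and a common weight $t\in M$. Use uniform probabilities at each state.

The observation sequences have the form $(a,g)(a',t)(a',t)\cdots$. Such a sequence has positive $P^f$-measure exactly when $g\in S_1$, and positive $P^s$-measure exactly when $g\in S_2$. So the automaton is AA-diagnosable if and only if $S_1\cap S_2=\emptyset$. ∎

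**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, an oracle for the word problem suffices to decide whether two automata generate the same law of exactly observed weighted label sequences.*

*Proof.* Apply Theorem 4.2 and (3) to their disjoint union. ∎

### 5.3 The complexity for matrix and vector weights

In this subsection numbers are written in binary, and dimensions are part of the input. We write $r=n^2$, and "poly" denotes a polynomial in the input size.

**Theorem 5.4.** *Suppose that the weights are invertible rational $d\times d$ matrices, promised to generate an orderable group $G$. Under Assumption 1, AA-diagnosability with a faithful noisy sensor is decidable in polynomial space.*

*Proof.* By Remark 1, it suffices to compute a basis of $\operatorname{Rel}_a$ of polynomial size.

*Step 1: a gap.* Put $\varepsilon=(2bn)^{-r}$. We claim that, for every integer matrix $c$,
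$$z=\langle c,Z_a\rangle\ne0\quad\Longrightarrow\quad\|z\|_2\ge\varepsilon.\tag{5}$$
Let $A$ be block diagonal with $n$ blocks $b(I-U)$. Stack the columns of $bO_a$ into a column $v$, and write $c$ as the corresponding row. Then $z=cA^{-1}v$, and
$$B=\begin{pmatrix}A&v\\c&0\end{pmatrix}=\begin{pmatrix}I&0\\cA^{-1}&1\end{pmatrix}\begin{pmatrix}A&0\\0&-z\end{pmatrix}\begin{pmatrix}I&A^{-1}v\\0&1\end{pmatrix}.$$
By Lemma 4.3, a nonzero $z$ is invertible in $\mathcal U(G)$. So $B$ is injective on $\ell^2(G)^{r+1}$.

We use the Fuglede–Kadison determinant $\Delta$. It is multiplicative on injective square matrices over $\mathcal N(G)$ and on their block triangular decompositions [14, Theorem 3.14]. It is at least one on matrices over $\mathbb ZG$ when $G$ is residually finite [14, Theorem 13.3]. Finitely generated linear groups are residually finite, by Malcev's theorem. Jensen's inequality gives $\Delta(z)\le\|z\|_2$. Hence
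$$1\le\Delta(B)=\Delta(A)\Delta(z)\le\|A\|^r\|z\|_2\le(2bn)^r\|z\|_2.$$

*Step 2: small relations.* Put $\Lambda=(3r/\varepsilon)^r$. The space $\operatorname{Rel}_a$ is spanned by the relations of the minimal dependent families of entries of $Z_a$. Take such a family, of size $m$. Its $(\Lambda+1)^m$ integer combinations with coefficients in $[0,\Lambda]$ lie in a ball of radius $m\Lambda$ in a Euclidean space of dimension $m-1$. By (5), distinct values are at distance at least $\varepsilon$. Comparing volumes, there are at most
$$(1+2m\Lambda/\varepsilon)^{m-1}<(\Lambda+1)^m$$
values. So two combinations coincide. Thus $\operatorname{Rel}_a$ is spanned by integer matrices with entries in $[-\Lambda,\Lambda]$.

*Step 3: testing a relation.* Let $c$ be an integer matrix with entries in $[-\Lambda,\Lambda]$. Then $z=\langle c,Z_a\rangle$ satisfies $\|z\|_1\le L:=r\Lambda$. Call a prime $\varpi$ *good* if it divides no denominator in the weights. Reduction of the weights modulo $\varpi$ maps $z$ to a series $z_\varpi$ on the finite monoid $\mathbb F_\varpi^{d\times d}$. If $z=0$, all $z_\varpi$ vanish. If $z\neq0$, then
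$$\|z_\varpi\|_2^2\ge\varepsilon^2-\sum_{g\ne h,\ g\equiv h\ (\mathrm{mod}\ \varpi)}|z[g]|\,|z[h]|.\tag{6}$$

Let $M_j$ be the set of products of at most $j$ weights. By (1), for some $j\le2^{\rm poly}$, the absolute mass of $z$ outside $M_j$ is at most $\varepsilon^2/(8L)$. Pairs with a member outside $M_j$ then contribute at most $\varepsilon^2/4$ to the sum in (6).

Elements of $M_j$ have entries with at most $2^{\rm poly}$ bits. So there is $J\le2^{\rm poly}$ such that two distinct elements of $M_j$ are congruent modulo at most $J$ good primes. Averaged over more than $4L^2J/\varepsilon^2$ good primes, pairs within $M_j$ contribute less than $\varepsilon^2/4$. Hence $z_\varpi\ne0$ for some good prime below a computable bound $2^{\rm poly}$.

We test all good primes below that bound. Computing $z_\varpi$ amounts to solving a nonsingular rational linear system of exponential size, whose entries are computable in polynomial time. Such systems are solvable in space polylogarithmic in their size [3, 5], hence in polynomial space here.

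Finally, run through all integer matrices $c$ with entries in $[-\Lambda,\Lambda]$, retaining a maximal independent set of relations. ∎

The next proof builds on the random evaluation method of [12].

**Theorem 5.5.** *For weights in $(\mathbb Q^k,+)$, under Assumption 1, AA-diagnosability with a faithful noisy sensor is in $\mathsf{BPP}$.*

*Proof.* Scale the weights into $\mathbb Z^k$, and put $A=b(I-U)$. In the commutative algebra $\ell^1(\mathbb Z^k)$, the element $\det A$ is invertible, and
$$\operatorname{adj}(A)\,bO_a=(\det A)Z_a.$$
After multiplication by a monomial, the entries on the left are integer polynomials $f_1,\dots,f_r$. They have the same linear relations as the entries of $Z_a$. Their degrees are at most some $\delta\le2^{\rm poly}$, and their coefficients have absolute value at most $n(2b)^n$. Thus $V_a$ is the row space of their coefficient matrix $C$, whose minors are bounded by $H=(rn(2b)^n)^r$.

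Find, by random sampling, a prime $\varpi>\max\{2H^2,\,100|\Sigma|r\delta+1\}$ with polynomially many bits. No nonzero minor of $C$ vanishes modulo $\varpi$. So reduction modulo $\varpi$ preserves the reduced row echelon form.

Evaluate $(f_1,\dots,f_r)$ at $r$ independent random points of $(\mathbb F_\varpi^\times)^k$, using determinants and repeated squaring. The resulting vectors lie in the row space of $C$ modulo $\varpi$. While the previous vectors span a proper subspace, some linear form vanishes on them and gives a nonzero combination of the $f_i$. By the Schwartz–Zippel lemma, the next vector enlarges the span except with probability at most $\delta/(\varpi-1)$.

With high probability, we therefore obtain the echelon form of $C$ modulo $\varpi$. Its rational entries are quotients of minors. Since $\varpi>2H^2$, rational reconstruction recovers them. Remark 1 completes the algorithm. ∎

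### 5.4 A discussion of the hypotheses

The definitions of Sections 2.4 and 3 make sense for weights in any countable monoid.

**Theorem 5.6.**

1. *There is an embeddable progressive dioid, whose nonzero elements form a finitely generated group of integer matrices, over which both diagnosability in the sense of [19] and AA-diagnosability with the exact sensor are undecidable.*
2. *There is a finitely generated progressive dioid with decidable equality and order over which AA-diagnosability is undecidable for every faithful sensor.*
3. *Over the group $(\mathbb Z/2\wr\mathbb Z)^2$, which has a decidable word problem but is not orderable, AA-diagnosability is undecidable for every faithful sensor.*

*Proof.* (1) The free group $\mathrm F$ on $x,y$ is orderable and embeds in $\mathrm{SL}_2(\mathbb Z)$. Order $\mathbb Z\times\mathrm F\times\mathrm F$ lexicographically and adjoin $\mathbf 0$. The element $t=(1,1_{\mathrm F},1_{\mathrm F})$ is eventually dominant. An instance $\{(u_i,v_i)\}$ of Post's correspondence problem over $\{x,y\}$ is solvable exactly when
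$$S_1=\{(0,u_i,v_i)\}^+\quad\text{and}\quad S_2=\{(0,x,x),(0,y,y)\}^*$$
intersect. The construction in Theorem 5.2(2) proves the claim for the exact sensor.

Now forget the probabilities in that construction, and use $t$ on the self-loops. Diagnosability in [19] asks for an eventually dominant delay $t_*$ with the following property. If a faulty path accumulates weight greater than $t_*$ after its fault, then no fault-free path has the same weighted outputs and a total weight of at least $gt_*$, where $g$ is the weight at the fault. The additional clauses of [19] concerning stuck states are vacuous here.

If $S_1\cap S_2=\emptyset$, the first two observations identify every faulty run, and $t_*=t$ works. If $g\in S_1\cap S_2$, both branches produce the same weighted outputs up to total weight $gt^m$, for every $m$. Then no $t_*$ works.

(2) Let $\mathcal L\subseteq\{c,d\}^*$ consist of the words $c^md^i$ such that Turing machine $m$ does not halt on empty input within $i$ steps. This set is decidable.

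Consider words over $\{c,d,l_0,l_1,r_0,r_1\}$. The *skeleton* of a word is obtained by erasing subscripts. A *bracket* is a factor $l_iwr_j$ with $w\in\{c,d\}^*$. Distinct brackets are disjoint. Give a bracket the value $i+j$ if $w\in\mathcal L$, and $2i+j$ otherwise. Give a subscripted letter outside all brackets its subscript as value.

Compare words first by skeleton, in length-lexicographic order, and then lexicographically by their sequences of values. Multiplication by a letter on either side preserves ties and strict inequalities. For different skeletons this is clear. For equal skeletons, it does the same one of three things to both sequences:

- it leaves them unchanged;
- it attaches a common value at one end;
- it completes a bracket, applying a common strictly increasing function to the first or last value.

Identifying tied words therefore gives a totally ordered cancellative monoid with decidable order and equality. Every letter is eventually dominant, since length is compared first. Adjoining $\mathbf 0$ gives a progressive dioid.

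Given $m$, take sources that emit the weights $l_0c^md^ir_1$ and $l_1c^md^ir_0$, respectively, with probability $2^{-i-1}$ and with the same label. Their laws agree exactly when $c^md^i\in\mathcal L$ for all $i$, that is, when machine $m$ never halts. Apply Lemma 3.4.

(3) We use idempotents to test a tape, following the idea of [7]. For $j=1,2$, let $s_j$ be the shift and $x_j$ the lamp generator of the $j$th factor, and put $e_j^\pm=(1\pm x_j)/2$. The idempotents $s_j^me_j^\pm s_j^{-m}$ commute. A product of them vanishes exactly when some position $(j,m)$ occurs with both signs.

Take a deterministic two-counter machine started with zero counters. To a path from the initial state of its control graph, associate $e_1^+e_2^+$ multiplied successively by

- $s_je_j^-$ for an increment of counter $j$;
- $e_j^+$ for a successful zero test;
- $e_j^-s_j^{-1}$ for a decrement.

Moving all shifts to the right places each idempotent at the current counter value. In a valid computation, position zero receives only $+$, and positive positions receive only $-$. The product is then nonzero. The first invalid step is a zero test at a positive position or a decrement at zero. Either gives that position both signs, so the product vanishes.

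Construct a source that walks silently through the control graph. Before each instruction it aborts with probability $1/2$, emitting a special label. Otherwise it chooses a branch uniformly. It implements each $e_j^\pm$ by choosing the weight $1$ or $x_j$ with equal probability. It flips a stored sign, initially $+$, whenever it chooses $x_j$ in $e_j^-$. At the halting state it emits this sign as its label. After any emission it restarts.

If $\nu$ is its law, then $\nu(+,\cdot)-\nu(-,\cdot)$ is a sum, with positive coefficients, of the products associated with the halting control paths. At most one of these products is nonzero, and one is nonzero exactly when the machine halts. Apply Lemma 3.4 to this source and its copy with the labels $+$ and $-$ exchanged. ∎

**Remark 2.** Over the dioid in part (1), AA-diagnosability is undecidable with the exact sensor. By Theorem 5.4, it is in $\mathsf{PSPACE}$ as soon as reports are lost with any probability $\eta\in(0,1)$. Noise removes the need to decide whether two particular histories have equal weight. What remains is a comparison of laws, which the relation spaces settle.

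## 6 Conclusion

For progressive dioids whose nonzero elements embed in an ordered group, we determined when AA-diagnosability is decidable, assuming rational probabilities and Assumption 1. With a faithful noisy sensor, it is decidable exactly when equality of weights is decidable. With the exact sensor, it is decidable exactly when concurrent compositions are computable.

The general algorithm searches for proofs, and we give no bound on its running time. We also do not know whether the $\mathsf{PSPACE}$ bound for matrix weights is optimal. Our noisy sensors act on the weights of segments; noise acting on the total accumulated weight is not covered.

## Appendix A Proof of Lemma 4.5

(1) For $h\ne1$, let $C_h^-$ be the largest convex subgroup of $G$ not containing $h$, and let $C_h^+$ be the smallest one containing $h$. These form a jump. Put $E_h=D_{\mathbb Q}(C_h^-)$.

By Lemma 2.4, $G\cap E_h=C_h^-$. This gives (T2) and $N_h=C_h^-$. Every $C_k^-$ containing $h$ contains $C_h^+$. If $k\notin C_h^+$, then $C_k^-$ contains $h$ but not $k$. Hence $H_h=C_h^+$. Axiom (T3) holds because the order is Conradian, and (T4) follows from Lemma 2.4.

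(2) Fix a countable model. By (T2), $h\in E_k$ holds exactly when $E_h\subsetneq E_k$. So $N_h$ and $H_h$ depend only on the ring $E_h$. For $g\in\Gamma\setminus\{1\}$, it follows that
$$g\in N_h\iff E_g\subsetneq E_h,\qquad g\in H_h\setminus N_h\iff E_g=E_h.\tag{7}$$

*A Conradian order.* For each distinct ring $E_h$, choose a group order on the torsion-free abelian group $H_h/N_h$. Declare $g\ne1$ positive if $gN_g$ is positive in $H_g/N_g$. By (7), exactly one of $g,g^{-1}$ is positive.

Let $g,h$ be positive. If $E_g=E_h$, their product has positive image in the same quotient. If $E_g\subsetneq E_h$, both $gh$ and $hg$ lie in $hN_h$. Thus positive elements are closed under multiplication and define a left-invariant total order.

Each $N_h$ is convex. Indeed, suppose that $1<g<x$ with $x\in N_h$ and $g\notin N_h$. Then $E_h\subseteq E_g$, so $x\in N_g$. Hence $x^{-1}g\in gN_g$ is positive, contradicting $g<x$. Each $H_h$ is either $\Gamma$ or an intersection of groups $N_k$, so it is convex too.

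Take a jump $C'\subsetneq C$ and $h\in C\setminus C'$. Convex subgroups form a chain, and $h\in H_h\setminus N_h$. Therefore
$$N_h\subseteq C'\subsetneq C\subseteq H_h.\tag{8}$$
By (T3), $C'$ is normal in $C$ and $C/C'$ is abelian. This quotient has no proper nontrivial convex subgroup, so it is archimedean. The order is therefore Conradian, and $\Gamma$ is locally indicable.

*The map $\mathbb Q\Gamma\to K$ is injective.* We use induction on the size of the support of a nonzero $x\in\mathbb Q\Gamma$. The case of size one is clear. Otherwise, multiply by a group element so that the support contains $1$. Choose $h\ne1$ in the support with $E_h$ largest. By (7), the support lies in $H_h$ and meets at least two cosets of $N_h$.

Write $x=\sum x_it_i$, where the $t_i$ represent distinct cosets and each $x_i\in\mathbb QN_h$ is nonzero with smaller support. By induction, the images of the $x_i$ are nonzero elements of $E_h$. By (T4), the image of $x$ is nonzero.

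*Freeness.* For a subgroup $C$, let $K_C\subseteq K$ be the division subring generated by $C$. Take a jump and $h$ as in (8), and put $N=N_h$. The ring $K_N$ is contained in $E_h$ and is normalized by $H_h$. By (T4),
$$S=\sum_{g\in C'}K_N\,g$$
is a crossed product of the division ring $K_N$ with the torsion-free abelian group $C'/N$. Such a ring is an Ore domain, being a directed union of iterated skew Laurent polynomial rings over a division ring. Its ring of fractions is $K_{C'}$.

Suppose that $\sum x_it_i=0$, with $x_i\in K_{C'}$ and with $t_i\in C$ in distinct cosets of $C'$. After left multiplication by a common denominator, all $x_i$ lie in $S$. The terms $x_it_i$ then involve disjoint sets of cosets of $N$ in $H_h$. By (T4), every $x_i$ is zero.

Thus $K_\Gamma$ is free for the constructed order. So is $D_{\mathbb Q}(\Gamma)$, by Lemma 2.4. Lemma 2.2 gives an isomorphism $D_{\mathbb Q}(\Gamma)\to K_\Gamma\subseteq K$ fixing $\Gamma$. ∎
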